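# A Sharp Functional Central Limit Theorem for Polyak-Ruppert Averaged Q-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which step sizes $\eta_t$ give a functional central limit theorem for synchronous averaged Q-learning with unique optimal actions. Li et al. (2023) proved this theorem for rewards with four moments and $t^{-1}\ll\eta_t\ll t^{-1/2}$. We obtain necessary and sufficient conditions among all decreasing schedules with $\inf_t\eta_{2t}/\eta_t>0$. The theorem holds for every MDP whose rewards have $p\ge2$ moments if and only if $t\eta_t\to\infty$ and $\eta_t=O(t^{-1/(2p-2)})$. It holds for every MDP with bounded rewards if and only if $t\eta_t\to\infty$ and $\eta_t\log t\to0$. We also locate the transition for a fixed MDP. With bounded rewards, it occurs where $\eta_t\log t$ equals twice a large-deviation constant of the MDP. With power-law rewards, the limit at the critical exponent is a Brownian motion with an explicit square-root drift.

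## 1 INTRODUCTION

Q-learning (Watkins, 1989) estimates the optimal Q-function $Q^*$ of a Markov decision process (MDP) from sampled rewards and transitions. It is a stochastic approximation (SA) scheme, and averaging its iterates $Q_t$ makes it statistically efficient (Ruppert, 1988; Polyak and Juditsky, 1992). Li et al. (2023) proved a functional central limit theorem (functional CLT) for these averages: the process $T^{-1/2}\sum_{t\le Tr}(Q_t-Q^*)$ converges to a Brownian motion with the efficient covariance. Online confidence intervals for $Q^*$ rest on this result.

Their theorem requires $\sum_{t\le T}\eta_t=o(\sqrt T)$, which for $\eta_t=t^{-\alpha}$ means $\alpha>1/2$. This restriction is customary in nonlinear SA, where linearization leaves an error of order $\eta_t$ at every step. Later work has added convergence rates, Markovian sampling and the endpoint $\alpha=1/2$. To our knowledge, it has not covered slower decay or identified a necessary and sufficient condition.

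This paper finds the exact range of step sizes, which depends on the tails of the rewards. The fourth moments assumed by Li et al. allow precisely the exponents $\alpha\in[1/6,1)$. Finite variance allows $\alpha\in[1/2,1)$. Bounded rewards allow every $\alpha\in(0,1)$, and even $\eta_t=\log^{-2}(t+e)$.

We then study a fixed MDP. For bounded rewards and $\eta_t\sim\kappa/\log t$, we find the critical value of $\kappa$ and the slower rate of convergence above it. For power-law rewards, we compute the limit at the critical exponent and on both sides of it.

The proofs use the fact that the Bellman operator is exactly affine near $Q^*$. Its nonlinearity acts only while a suboptimal action is greedy, and it always pushes the iterates upward. We show that these pushes add up to a deterministic bias, with fluctuations of order $o_{\mathbb P}(\sqrt T)$. Deciding whether the bias is negligible is then a problem of large deviations.

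**Paper organization.** Section 2 sets up the model. Section 3 gives the necessary and sufficient conditions, and Section 4 gives the thresholds for a fixed MDP. Section 5 lists open problems. The appendices contain related work and all proofs.

## 2 PRELIMINARIES

**Discounted infinite-horizon MDPs.** The state space $\mathcal S$ and action space $\mathcal A$ are finite, and $D=|\mathcal S\times\mathcal A|$. The discount factor is $\gamma\in(0,1)$, and $\lambda=1-\gamma$. The transition matrix is $P\in\mathbb R^{D\times|\mathcal S|}$, and $R(s,a)$ is the real-valued random reward. Put $V^*(s)=\max_aQ^*(s,a)$ and fix a deterministic optimal policy $\pi^*$. Define
$$(\Pi^*x)(s)=x(s,\pi^*(s)),\qquad G=I-\gamma P\Pi^*.$$
A state $s'$ is *reachable* if $P(s'|s,a)>0$ for some $(s,a)$.

Throughout, $\|\cdot\|$ is the maximum norm. Constants $C,c>0$ may change from line to line and never depend on time.

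**Q-learning.** At iteration $t$, a generative model draws a reward and a next state for every pair $(s,a)$, independently across pairs and iterations. We write this sample as $\omega_t=(R_t,P_t)$. Here $R_t\in\mathbb R^D$, and the rows of $P_t$ are the indicators of the next states. From a deterministic $Q_0$, the algorithm computes
$$Q_t=(1-\eta_t)Q_{t-1}+\eta_t(R_t+\gamma P_tV_{t-1}),\qquad V_t(s)=\max_aQ_t(s,a).$$

**Averaged Q-learning.** The error, the average and the partial-sum process are
$$\Delta_t=Q_t-Q^*,\qquad \bar Q_T=\frac1T\sum_{t=1}^TQ_t,\qquad \phi_T(r)=\frac1{\sqrt T}\sum_{t=1}^{\lfloor Tr\rfloor}\Delta_t,\quad r\in[0,1].$$

**Bellman noise.** The vectors $Z_t=R_t+\gamma P_tV^*-Q^*$ are independent copies of a centered vector $Z$. Let
$$W_n=\sum_{t=1}^nZ_t,\qquad \Sigma=G^{-1}\operatorname{Var}(Z)G^{-\top}.$$
With $v(x)(s)=\max_a(Q^*+x)(s,a)-V^*(s)$, the update reads
$$\Delta_t=(1-\eta_t)\Delta_{t-1}+\eta_t\big(Z_t+\gamma P_tv(\Delta_{t-1})\big).\tag{1}$$
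The map $v$ is 1-Lipschitz and $v(0)=0$. Hence, for every sample $\omega_t$, the update is $(1-\lambda\eta_t)$-Lipschitz in $\Delta_{t-1}$.

**Switching term.** The mean drift in (1) is $\gamma Pv(x)-x=-Gx+\rho(x)$, where
$$\rho(x)=\gamma P\big(v(x)-\Pi^*x\big).$$
We have $\rho(x)\neq0$ exactly when $\pi^*$ is not greedy for $Q^*+x$ at some reachable state. We write $\rho_t=\rho(\Delta_t)$.

## 3 NECESSARY AND SUFFICIENT CONDITIONS FOR THE FUNCTIONAL CENTRAL LIMIT THEOREM

Let $B$ be a standard $D$-dimensional Brownian motion. We say that *the functional CLT holds* if
$$\phi_T\overset{w}{\to}\Sigma^{1/2}B\quad\text{in the Skorokhod space }\mathsf D([0,1],\mathbb R^D).\tag{2}$$
We work under three assumptions. The first is needed for $\Sigma$ to exist.

The second is equivalent to the Lipschitz condition of Li et al. (2023), which asks that $\|(P^{\pi_Q}-P^{\pi^*})(Q-Q^*)\|\le L\|Q-Q^*\|^2$ for the greedy policy $\pi_Q$. Under our assumption, the left side vanishes near $Q^*$ and is always at most $2\|Q-Q^*\|$. If a reachable state has tied optimal actions, raising a suitable tied entry of $Q^*$ by $\varepsilon$ makes the left side of order $\varepsilon$.

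The third puts no lower bound on the speed of decay. It covers polynomial, logarithmic and piecewise constant schedules.

**Assumption 3.1.** $\mathbb E R(s,a)^2<\infty$ for all $(s,a)$.

**Assumption 3.2.** There is $g>0$ such that $V^*(s)-Q^*(s,a)\ge g$ for every reachable $s$ and every $a\ne\pi^*(s)$.

**Assumption 3.3.** $\eta_t\in(0,1]$, $\eta_t\downarrow0$, and $\inf_t\eta_{2t}/\eta_t>0$.

At a reachable state, $0\le(v(x)-\Pi^*x)(s)\le(2\|x\|-g)_+$. Consequently,
$$\rho(x)\ge0,\qquad \|\rho(x)\|\le2(\|x\|-g/2)_+,\qquad \|\rho(x)-\rho(x')\|\le2\|x-x'\|.\tag{3}$$
Define the deterministic function
$$b_T(r)=\frac1{\sqrt T}\sum_{t=1}^{\lfloor Tr\rfloor}G^{-1}\mathbb E\rho_t .$$

**Theorem 3.1.** *Let Assumptions 3.1–3.3 hold.*

*(i) If $t\eta_t\to\infty$, then*
$$\sup_{r\in[0,1]}\big\|\phi_T(r)-b_T(r)-T^{-1/2}G^{-1}W_{\lfloor Tr\rfloor}\big\|=o_{\mathbb P}(1).$$
*In particular, $\phi_T-b_T\overset w\to\Sigma^{1/2}B$.*

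*(ii) The functional CLT holds if*
$$t\eta_t\to\infty\qquad\text{and}\qquad\sum_{t\le T}\mathbb E\|\rho_t\|=o(\sqrt T).\tag{4}$$
*If $\operatorname{Var}(Z)\ne0$, both conditions are also necessary.*

Our main result turns (4) into a condition on the step sizes alone. Call a schedule *admissible* for a class of rewards if (2) holds for every $Q_0$ and every MDP that satisfies Assumption 3.2 and has rewards in that class.

**Theorem 3.2.** *Let $h:[0,\infty)\to[0,\infty)$ be concave and nondecreasing, with $h(u)\ge\log(1+u)$. Consider the class of rewards satisfying*
$$\mathbb E\big[|R|\,e^{h(|R|/K)}\big]<\infty\quad\text{for some }K>0.$$
*A schedule satisfying Assumption 3.3 is admissible for this class if and only if*
$$t\eta_t\to\infty\qquad\text{and}\qquad\sup_t\sqrt t\,e^{-h(\delta/\eta_t)}<\infty\ \text{ for every }\delta>0.\tag{5}$$

**Corollary 3.1.** *A schedule satisfying Assumption 3.3 is admissible for a class below if and only if $t\eta_t\to\infty$ and the condition in the second column holds.*

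| Rewards | Condition | Admissible $\alpha$ for $\eta_t=t^{-\alpha}$ |
|---|---|---|
| finite variance | $\eta_t=O(t^{-1/2})$ | $[1/2,1)$ |
| finite fourth moment | $\eta_t=O(t^{-1/6})$ | $[1/6,1)$ |
| finite $p$-th moment, $p\ge2$ | $\eta_t=O(t^{-1/(2p-2)})$ | $[1/(2p-2),1)$ |
| $\mathbb E e^{(\lvert R\rvert/K)^\beta}<\infty$ for some $K$, where $0<\beta\le1$ | $\eta_t^\beta\log t\to0$ | $(0,1)$ |
| bounded | $\eta_t\log t\to0$ | $(0,1)$ |

All the necessity statements hold already for MDPs with one state, two actions and nonnegative rewards.

**Comparison with previous (functional) CLTs.** The step sizes of Li et al. (2023) satisfy $\eta_{2t}\ge\eta_t/2$, $t\eta_t\to\infty$ and $\eta_t=o(t^{-1/2})$. The first row of the table therefore contains their Theorem 3.1, with two moments in place of four.

Among later results for partial sums, Bonnerjee et al. (2026) give a strong approximation with $p$ moments and $\alpha\in(1-1/p,1)$. Li, Liang and Zhang (2026) give Prokhorov rates for nonlinear SA with $p>2$ and $\alpha\in(1/2,1)$. The closest result on step sizes is that of Liu (2026b), who bounds the Gaussian approximation error of the synchronous average for rewards in $[0,1]$ and $\alpha\in[1/2,1)$. These papers provide rates of approximation, which we do not. Our results enlarge the set of schedules and show that it cannot be enlarged further.

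### 3.1 Online Statistical Inference

Suppose $\operatorname{Var}(Z)\succ0$. The random-scaling statistic of Lee et al. (2022) and Li et al. (2023) is
$$\phi_T(1)^\top\Big(\int_0^1\bar\phi_T(r)\bar\phi_T(r)^\top dr\Big)^{-1}\phi_T(1),\qquad \bar\phi_T(r)=\phi_T(r)-r\phi_T(1).$$
Its pivotal limit follows from (2) by continuous mapping. The resulting confidence sets are therefore asymptotically valid for every admissible schedule. By Theorem 3.1(i), the influence function of $\bar Q_T$ is still $G^{-1}Z$, which Li et al. showed to be efficient.

### 3.2 Proof Sketch

**Step 1: Partial-sum decomposition.** Summation by parts writes $G\sum_{t\le n}\Delta_t$ as $W_n+\sum_{t\le n}\rho_t$ plus remainders. The main remainder is $\Delta_n/\eta_n$. We bound it by the modulus of continuity of the random walk $W$, which needs only two moments.

**Step 2: The switching term concentrates.** Resampling one observation changes $\rho_t$ only if one of the two runs is far from $Q^*$. This event has vanishing probability, so the fluctuations of $\sum_t\rho_t$ are $o_{\mathbb P}(\sqrt T)$.

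**Step 3: The size of its mean.** A single reward of size $\delta/\eta_t$ can keep a suboptimal action greedy for about $1/\eta_t$ steps. This gives the necessity of (5). A truncation argument shows that no other mechanism imposes a stronger condition.

## 4 INSTANCE-DEPENDENT THRESHOLDS

**Bounded rewards.** Let $\mu$ be the law of $\omega_t$, and let $\mathcal K$ be the convex hull of its support. For $y=(R_y,P_y)\in\mathcal K$, put
$$F(y,x)=R_y+\gamma P_y\big(V^*+v(x)\big)-Q^*-x,\qquad \ell(y)=\inf\Big\{\mathrm{KL}(\mu'\|\mu):\int\omega\,d\mu'=y\Big\}.$$
Thus $\Delta_t=\Delta_{t-1}+\eta_tF(\omega_t,\Delta_{t-1})$.

A *control* is a measurable map $y:[0,L]\to\mathcal K$. Its cost is $J(y)=\int_0^L\ell(y(u))\,du$. Let $X_u(x,y)$ solve $\dot X_u=F(y(u),X_u)$ with $X_0=x$. Define
$$I^*=\inf\big\{J(y):\ L>0,\ \rho(X_L(0,y))\ne0\big\},\qquad\inf\emptyset=\infty.$$
This is the least relative entropy needed to steer Q-learning from $Q^*$ to a point where a suboptimal action is preferred.

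**Theorem 4.1.** *Let Assumptions 3.2 and 3.3 hold, with bounded rewards, $\operatorname{Var}(Z)\succ0$ and $t\eta_t\to\infty$. Then $I^*>0$. Put $\kappa=\limsup_t\eta_t\log t$.*

*(i) The functional CLT holds if $\kappa<2I^*$ and fails if $\kappa>2I^*$.*

*(ii) If $\eta_t\log t\to\kappa\in(2I^*,\infty)$, then $\|\bar Q_T-Q^*\|=T^{-I^*/\kappa+o_{\mathbb P}(1)}$.*

**Power-law rewards.** Suppose that for some $p>2$ and every pair $i=(s,a)$,
$$z^p\,\mathbb P(\pm R(i)>z)\to c_i^\pm\in[0,\infty)\qquad\text{as }z\to\infty.\tag{6}$$
Let $\nu$ be the measure on the coordinate axes of $\mathbb R^D$ with density $c_i^\pm pz^{-p-1}$ at the point $\pm z\mathbf e_i$, $z>0$. Let $\varphi_u$ be the flow of $\dot x=-Gx+\rho(x)$, and set
$$\zeta=\int\!\!\int_0^\infty\rho(\varphi_u(x))\,du\,\nu(dx).$$
The vector $\zeta$ is nonzero if, for example, $c_{(s,a)}^+>0$ for a suboptimal action $a$ at a reachable state $s$.

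**Theorem 4.2.** *Assume (6) and Assumption 3.2. Let $\eta_t=\kappa t^{-\alpha}$ with $\kappa\in(0,1]$ and $\alpha\in(0,1)$, and put $q=\alpha(p-1)$. Then $\zeta$ is finite and*
$$\mathbb E\rho_t=\eta_t^{p-1}\big(\zeta+o(1)\big).\tag{7}$$

- *If $q>1/2$, the functional CLT holds.*
- *If $q=1/2$, then $\phi_T$ converges weakly to the process $\Sigma^{1/2}B(r)+2\kappa^{p-1}\sqrt r\,G^{-1}\zeta$.*
- *If $q<1/2$, then $T^q(\bar Q_T-Q^*)\to\kappa^{p-1}(1-q)^{-1}G^{-1}\zeta$ in probability.*

## 5 DISCUSSION

For synchronous Q-learning with unique optimal actions, the exponent $1/2$ is the true threshold when only finite variance is assumed. Lighter tails permit slower decay, down to the order $1/\log t$. Whenever $t\eta_t\to\infty$, the fluctuations have the efficient covariance, and the only obstruction to the functional CLT is an upward bias.

Several questions remain. Theorem 4.1 does not decide the case $\kappa=2I^*$, which would require finer asymptotics for $\mathbb E\rho_t$. We have kept the MDP fixed and have not tracked the dependence on $g$, $D$ or $1-\gamma$. Independent sampling is also essential: along a Markov trajectory, a bias of order $\eta_t$ can arise even with a single action (Liu, 2026b).

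## A RELATED WORK

**Asymptotic normality.** Limit theorems under Markovian sampling appear in Li, Liang and Zhang (2023), Liu (2026a,b) and Rubtsov et al. (2026). For linear SA, Polyak and Juditsky (1992) already allow every $\alpha\in(0,1)$. Lauand and Meyn (2024) study that range for Markovian SA, where the bias can dominate.

**Bias of Q-learning.** For constant step sizes, Xie and Zhang (2022) prove a functional CLT centered at the stationary mean. Zhang and Xie (2024) find a bias of order $\eta$ under Markovian sampling. Zhang et al. (2024) find one of order $\sqrt\eta$ when optimal actions are tied. The bias studied here is what remains when both causes are absent. The local linearity given by an action gap is well known. For example, Wang (2026) uses it to control the last time a wrong action is greedy.

**Origins of the tools.** Lemma B.2 is the comparison argument of Wainwright (2019). Summation by parts is a standard device for averaged SA, and the resampling in Appendix C follows Wu (2005). Truncation and the single-big-jump principle are classical (Nagaev, 1979), and Wang et al. (2021) apply big-jump analysis to stochastic gradient descent.

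The constant $I^*$ is a quasi-potential in the sense of Freidlin and Wentzell (1984), and Appendix E adapts their method. Large deviations for SA are developed by Dupuis and Kushner (1989) and Hult et al. (2025). Theorem 4.1 is analogous to the critical constant for logarithmic cooling in simulated annealing (Hajek, 1988).

## B AUXILIARY RESULTS

In this appendix, Assumptions 3.1 and 3.3 hold and $t\eta_t\to\infty$. Set $\eta_0=\eta_1$ and
$$\tau_t=\sum_{i=1}^t\eta_i,\qquad \Gamma_{j,t}=\prod_{i=j+1}^t(1-\lambda\eta_i),\qquad w_{j,t}=\eta_j\prod_{i=j+1}^t(1-\eta_i).$$
Telescoping gives $\sum_{j=1}^tw_{j,t}\le1$ and $\sum_{j=1}^t\lambda\eta_j\Gamma_{j,t}\le1$.

**Lemma B.1.** *For $c>0$ and $q\ge0$, there is $C$ such that for all $0\le j\le t$,*
$$\eta_j\le C\eta_te^{c(\tau_t-\tau_j)},\qquad \sum_{i=1}^t\eta_i^{1+q}e^{-c(\tau_t-\tau_i)}\le C\eta_t^q,\qquad \sum_{i\ge j}e^{-c(\tau_i-\tau_j)}\le\frac C{\eta_j}.$$
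*In particular, $\eta_{t-1}$, $w_{j,t}$ and $\Gamma_{0,t}$ are at most $C\eta_t$, and $\sum_{t\ge j}\Gamma_{j,t}\le C/\eta_j$.*

*Proof.* Assumption 3.3 gives $\eta_j/\eta_t\le C\big(\frac{t+1}{j+1}\big)^m$ for some $m>0$. Since $c\eta_i\ge m/i$ for large $i$, we have $c(\tau_t-\tau_j)\ge m\log\frac{t+1}{j+1}-C$. This proves the first bound.

Since $\eta_i\le1$, comparison with an integral gives $\sup_j\sum_i\eta_ie^{-c|\tau_i-\tau_j|/2}<\infty$. The other two bounds follow from this and the first bound, applied with a smaller $c$. ∎

**Lemma B.2.** *Suppose that for $k>m$,*
$$e_k=(1-\eta_k)e_{k-1}+\eta_k(z_k+f_k),\qquad\|f_k\|\le\gamma\|e_{k-1}\|.$$
*Let $N_k=\sum_{j=m+1}^kw_{j,k}z_j$. Put $c_{t,t}=1$, and $c_{k,t}=\gamma\eta_{k+1}\Gamma_{k+1,t}$ for $1\le k<t$. Then*
$$\|e_t\|\le\Gamma_{m,t}\|e_m\|+\sum_{k=m+1}^tc_{k,t}\|N_k\|.\tag{8}$$
*For each $q\ge0$, the coefficients satisfy*
$$\sum_{k\le t}c_{k,t}\le\frac1\lambda,\qquad\sum_{k\le t}c_{k,t}\eta_k^q\le C\eta_t^q,\qquad\sum_{t\ge k}c_{k,t}\le C.\tag{9}$$

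*Proof.* We have $N_k=(1-\eta_k)N_{k-1}+\eta_kz_k$, so
$$\|e_k-N_k\|\le(1-\lambda\eta_k)\|e_{k-1}-N_{k-1}\|+\gamma\eta_k\|N_{k-1}\|.$$
Iterating gives (8). The first sum in (9) is at most $1+\gamma/\lambda=1/\lambda$. Lemma B.1 bounds the other two. ∎

By (1), the lemma applies with $e_k=\Delta_k$ and $z_k=Z_k$. If Assumption 3.2 also holds, then (3), (8) and the first bound in (9) give
$$\|\rho_t\|\le2\Gamma_{m,t}\|\Delta_m\|+2\sum_{k=m+1}^tc_{k,t}\big(\|N_k\|-\lambda g/2\big)_+ .\tag{10}$$

**Lemma B.3.** *We have $\mathbb E\|\Delta_t\|^2\le C\eta_t$ and $\max_{n\le T}\|\Delta_n\|/\eta_n=o_{\mathbb P}(\sqrt T)$.*

*Proof.* Let $N_n=\sum_{j=1}^nw_{j,n}Z_j$. Then $\mathbb E\|N_n\|^2\le C\sum_jw_{j,n}^2\le C\eta_n$. The first claim follows from (8), (9) and Minkowski's inequality.

The same bounds give
$$\max_{n\le T}\|\Delta_n\|/\eta_n\le C+C\max_{n\le T}\|N_n\|/\eta_n,$$
so it remains to treat $N_n$. Fix $n$. Let $d_1=w_{1,n}$, and $d_j=w_{j,n}-w_{j-1,n}$ for $2\le j\le n$. Then
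$$N_n=\sum_{j=1}^nd_j\,(W_n-W_{j-1}).$$
For $j\ge2$,
$$d_j=(\eta_j-\eta_{j-1}+\eta_{j-1}\eta_j)\prod_{i=j+1}^n(1-\eta_i).$$
Hence $(d_j)_+\le C\eta_j^2e^{-(\tau_n-\tau_j)}$, and this also holds for $j=1$. Since $\sum_{j\le l}d_j=w_{l,n}\ge0$, Lemma B.1 yields
$$\sum_{j\le l}|d_j|\le2\sum_{j\le l}(d_j)_+\le C\eta_ne^{-(\tau_n-\tau_l)/2},\qquad 1\le l\le n.$$
Split the sum for $N_n$ at $l=\lfloor n-\varepsilon T\rfloor$, the first part being empty if $l<1$. We obtain
$$\max_{n\le T}\frac{\|N_n\|}{\eta_n}\le Ce^{-\varepsilon T\eta_T/2}\max_{k\le T}\|W_k\|+C\max_{\substack{k,k'\le T\\|k-k'|\le\varepsilon T+1}}\|W_k-W_{k'}\|.$$
By Donsker's theorem, $T^{-1/2}W_{\lfloor T\cdot\rfloor}$ converges weakly to a process with continuous paths. Divide by $\sqrt T$, let $T\to\infty$, and then let $\varepsilon\to0$. ∎

## C PROOF OF THEOREM 3.1

Steps 1–3 assume $t\eta_t\to\infty$.

**Step 1: Partial-sum decomposition.** Let $\xi_t=\gamma(P_t-P)v(\Delta_{t-1})$. By (1),
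$$G\Delta_{t-1}=Z_t+\rho_{t-1}+\xi_t-(\Delta_t-\Delta_{t-1})/\eta_t.$$
Summation by parts gives
$$G\sum_{t=0}^{n-1}\Delta_t=W_n+\sum_{t=0}^{n-1}\rho_t+\sum_{t=1}^n\xi_t-\frac{\Delta_n}{\eta_n}+\frac{\Delta_0}{\eta_1}+\sum_{t=1}^{n-1}\Big(\frac1{\eta_{t+1}}-\frac1{\eta_t}\Big)\Delta_t.$$
The $\xi_t$ are martingale differences. By Doob's inequality and Lemma B.3,
$$\mathbb E\max_{n\le T}\Big\|\sum_{t\le n}\xi_t\Big\|^2\le C\sum_{t\le T}\eta_t=o(T).$$
The expected maximum over $n\le T$ of the norm of the last sum is at most
$$C\sum_{t<T}(\eta_{t+1}^{-1}-\eta_t^{-1})\sqrt{\eta_t}\le C\sum_{t<T}(\eta_{t+1}^{-1/2}-\eta_t^{-1/2})\le C\eta_T^{-1/2}=o(\sqrt T).$$
Lemma B.3 controls $\Delta_n/\eta_n$. It also controls the cost of shifting the range $0\le t<n$ to $1\le t\le n$. With $H_n=\sum_{t=1}^n\rho_t$, we conclude that
$$\max_{n\le T}\Big\|G\sum_{t=1}^n\Delta_t-W_n-H_n\Big\|=o_{\mathbb P}(\sqrt T).\tag{11}$$

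**Step 2: The switching term concentrates.** Let $\mathcal F_n=\sigma(\omega_1,\dots,\omega_n)$ and $M_n=\mathbb E[H_T|\mathcal F_n]-\mathbb EH_T$. Then
$$H_n-\mathbb EH_n=M_n-\sum_{t=n+1}^T\big(\mathbb E[\rho_t|\mathcal F_n]-\mathbb E\rho_t\big).$$
By the Markov property and the contraction in (1), $\mathbb E[\rho_t|\mathcal F_n]$ is a $2\Gamma_{n,t}$-Lipschitz function of $\Delta_n$. The last sum therefore has norm at most $C(\|\Delta_n\|+\mathbb E\|\Delta_n\|)/\eta_n$. By Lemma B.3, this is $o_{\mathbb P}(\sqrt T)$ uniformly in $n\le T$.

To bound $M$, replace $\omega_j$ by an independent copy and mark the resulting run with primes. Then
$$M_j-M_{j-1}=\sum_{t=j}^T\mathbb E[\rho_t-\rho_t'|\mathcal F_j].$$
Put $Y_j=\|Z_j-Z_j'\|+2\|\Delta_{j-1}\|$ and $E_{j,t}=\{\max(\|\Delta_t\|,\|\Delta_t'\|)>g/2\}$. By (1) and (3),
$$\|\rho_t-\rho_t'\|\le2\eta_j\Gamma_{j,t}Y_j\mathbf 1_{E_{j,t}}.$$
Lemma B.3 gives $\mathbb P(E_{j,t})\le C\eta_j$ and $\mathbb E\|\Delta_{j-1}\|^2\to0$. The variable $\|Z_j-Z_j'\|^2$ is integrable, and its law does not depend on $j$. Hence
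$$\varepsilon_j:=\sup_{t\ge j}\big(\mathbb E[Y_j^2\mathbf 1_{E_{j,t}}]\big)^{1/2}\to0.$$
Minkowski's inequality and Lemma B.1 give $\mathbb E\|M_j-M_{j-1}\|^2\le C\varepsilon_j^2$, uniformly in $T$. By Doob's inequality, $\mathbb E\max_{n\le T}\|M_n\|^2=o(T)$.

Thus $\max_{n\le T}\|H_n-\mathbb EH_n\|=o_{\mathbb P}(\sqrt T)$. Together with (11) and Donsker's theorem, this proves (i).

**Step 3: The bias criterion.** We have $\rho_t\ge0$, and $G^{-1}=\sum_{k\ge0}(\gamma P\Pi^*)^k\ge I$ entrywise. Therefore
$$\frac1{D\sqrt T}\sum_{t\le T}\mathbb E\|\rho_t\|\le\|b_T(1)\|=\sup_r\|b_T(r)\|\le\frac1{\lambda\sqrt T}\sum_{t\le T}\mathbb E\|\rho_t\|.\tag{12}$$
So (4) implies (2).

Conversely, under (2), both $\phi_T(1)$ and $\phi_T(1)-b_T(1)$ converge in law to $\mathcal N(0,\Sigma)$. Then $b_T(1)$ is bounded, and each limit point $b$ satisfies $\mathcal N(b,\Sigma)=\mathcal N(0,\Sigma)$. Hence $b_T(1)\to0$, and (12) gives the second condition in (4).

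**Step 4: Necessity of $t\eta_t\to\infty$.** Suppose that (2) holds, that $\Sigma\ne0$, and that $n\eta_n\le C_0$ along an infinite sequence of $n$. Fix $\varepsilon\le\min\{1/2,1/(16C_0)\}$ and let $m=\lfloor\varepsilon n\rfloor$. Define
$$A=\max_{n\le t\le n+2m}\|\Delta_t-\Delta_n\|,\qquad Y=\max_{n\le t\le n+2m}\Big\|\sum_{j=n+1}^t\eta_jZ_j\Big\|.$$
By (1), $A\le Y+4m\eta_n(\|\Delta_n\|+A)$. Since $4m\eta_n\le1/4$, we get $A\le\frac43Y+\frac13\|\Delta_n\|$.

Let $U$ and $U'$ be the sums of $\Delta_t$ over $(n,n+m]$ and $(n+m,n+2m]$. Then $\|U\|\ge m(\|\Delta_n\|-A)$ and $\|U'\|\le m(\|\Delta_n\|+A)$, so
$$\|U'\|\le2\|U\|+4mY.$$
Doob's inequality gives $\mathbb E[mY^2]\le Cm^2\eta_n^2\le C\varepsilon^2$.

By (2) with $T=2n$, the pair $(U,U')/\sqrt m$ converges in law to a pair $(N,N')$ of independent $\mathcal N(0,\Sigma)$ vectors. The portmanteau theorem and Chebyshev's inequality now give
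$$\mathbb P(\|N'\|>2\|N\|+1)\le C\varepsilon^2.$$
The left side is positive and does not depend on $\varepsilon$. This is a contradiction for small $\varepsilon$. ∎

## D PROOF OF THEOREM 3.2

### D.1 A Truncated Concentration Inequality

**Lemma D.1.** *Let $h\ge0$ be concave, nondecreasing and unbounded. Let $X_j$ be independent copies of a centered real variable $X$ with $\mathbb E|X|e^{h(|X|)}<\infty$, and let $x>0$. There are $c,U_0>0$ such that, for all $U\ge U_0$ and all weights $0\le w_j\le w$ with $\sum_jw_j\le1$,*
$$\mathbb E\Big(\Big|\sum_jw_jX_j\mathbf 1_{\{|X_j|\le U\}}\Big|-x\Big)_+\le\frac x\Theta e^{-\Theta},\qquad\Theta=\frac{c\,h(U)}{Uw}.$$

*Proof.* Choose $\sigma\in(0,1]$ with $\sigma\mathbb E|X|e^{h(|X|)}\le x/4$. Let $X'=X\mathbf 1_{\{|X|\le U\}}$. Choose $U_0$ so that $h(U)>0$ and $|\mathbb EX'|\le x/4$ for $U\ge U_0$.

Put $\theta=\sigma h(U)/U$. Concavity gives $\theta|X'|\le\sigma h(|X'|)$, and hence $e^{\theta|X'|}-1\le\sigma e^{h(|X'|)}$. Using $e^y\le1+y+|y|(e^{|y|}-1)$, we find
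$$\mathbb Ee^{\pm sX'}\le1+sx/4+sx/4\le e^{sx/2},\qquad0\le s\le\theta.$$
Let $S$ be the truncated sum and $a=\theta/w$. Independence gives $\mathbb Ee^{\pm aS}\le e^{ax/2}$. Since $y_+\le e^{ay}/a$, it follows that $\mathbb E(|S|-x)_+\le(2/a)e^{-ax/2}$. This is the claim with $c=\sigma x/2$. ∎

### D.2 Sufficiency

Assume (5). This condition does not change when $h$ is replaced by $h(\cdot/K)$, so we may take $K=1$. Let $X$ be a coordinate of $Z$. It differs from a reward by a bounded amount, and $h$ is subadditive. Hence $\mathbb E|X|e^{h(|X|)}<\infty$.

Apply Lemma D.1 to the weights $w_{j,t}\le w:=C\eta_t$, with $x=\lambda g/2$ and $U=c/w$. Then $\Theta=h(U)$, and $U=\delta/\eta_t$ for a fixed $\delta>0$. Adding back the part removed by truncation gives, for large $t$,
$$\mathbb E\Big(\Big|\sum_{j=1}^tw_{j,t}X_j\Big|-x\Big)_+\le e^{-h(U)}\Big(\frac x{h(U)}+\mathbb E\big[|X|e^{h(|X|)}\mathbf 1_{\{|X|>U\}}\big]\Big)=o(t^{-1/2}).$$
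Summing over coordinates gives $\mathbb E(\|N_t\|-\lambda g/2)_+=o(t^{-1/2})$. By (10) with $m=0$, Lemma B.1 and (9),
$$\sum_{t\le T}\mathbb E\|\rho_t\|\le C+C\sum_{k\le T}\mathbb E(\|N_k\|-\lambda g/2)_+=o(\sqrt T).$$
Theorem 3.1 now gives (2).

### D.3 Necessity

By Theorem 3.1, an admissible schedule has $t\eta_t\to\infty$. Suppose the second condition in (5) fails for some $\delta$. By monotonicity of $h$, we may take $\delta\le1$. Choose $T_k\uparrow\infty$ so that the numbers $u_k=\delta/\eta_{T_k}$ are strictly increasing and
$$u_k\ge1,\qquad T_k\eta_{T_k}\ge1,\qquad\sqrt{T_k}\,e^{-h(u_k)}\ge4^k.$$
Let $\xi$ take the value $u_k$ with probability
$$p_k=\frac\delta8\,2^{-k}u_k^{-1}e^{-h(u_k)},\qquad k\ge1,$$
and the value $0$ otherwise. Then $\mathbb E\xi\le\mathbb E\xi e^{h(\xi)}=\delta/8$.

Consider one state with two actions, and let $Q_0=0$. Action 1 pays $\delta/4$. Action 2 pays independent copies $\xi_t$ of $\xi$. The rewards belong to the class, and action 1 is the unique optimal action.

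Subtracting the two coordinates of the update gives
$$Q_t(2)-Q_t(1)=\sum_{j=1}^tw_{j,t}(\xi_j-\delta/4)\ge\sum_{j=1}^tw_{j,t}\xi_j-\delta/4.$$
The function $y\mapsto(y-\delta/4)_+$ is superadditive on $[0,\infty)$. Hence
$$\|\rho_t\|=\gamma\big(Q_t(2)-Q_t(1)\big)_+\ge\gamma\sum_{j=1}^t(w_{j,t}\xi_j-\delta/4)_+.$$
Fix $j\le T_k$. For $0\le t-j\le1/(2\eta_j)$, we have $w_{j,t}\ge\eta_j/2$. There are at least $1/(2\eta_j)$ such times $t$, and all are at most $2T_k$. Therefore
$$\sum_{t\le2T_k}\mathbb E\|\rho_t\|\ge\frac\gamma4\sum_{j=1}^{T_k}\mathbb E\Big(\xi-\frac\delta{2\eta_j}\Big)_+\ge\frac\gamma8T_ku_kp_k\ge\frac{\gamma\delta}{64}\,2^k\sqrt{T_k}.$$
By Theorem 3.1, the functional CLT fails. ∎

### D.4 Proof of Corollary 3.1

For the first three rows, apply Theorem 3.2 with $h(u)=(p-1)\log(1+u)$. For the fourth, take $h(u)=u^\beta/\beta$. The factor $|R|$ is then absorbed by changing $K$. Sufficiency in the last row follows from the case $\beta=1$.

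For necessity in the last row, Theorem 3.1 lets us assume $t\eta_t\to\infty$. Suppose $\kappa=\limsup_t\eta_t\log t>0$. Take one state and two actions with Bernoulli rewards of means $1/2+g$ and $1/2$, where $g\le1/6$ and $72g^2<\kappa$.

Consider the control on $[0,1]$ that changes the second mean to $1/2+3g$. Its cost is at most the corresponding $\chi^2$ divergence, which is $36g^2$. Under this control, the difference $d=Q(2)-Q(1)$ solves $\dot d=2g-d$ with $d(0)=-g$. So $d(1)=2g-3g/e>0$, and $I^*\le36g^2<\kappa/2$. By Theorem 4.1, the functional CLT fails. ∎

## E PROOF OF THEOREM 4.1

We will show that, for all large $t$,
$$\mathbb E\|\rho_t\|\le Ce^{-a/\eta_{\lceil t/2\rceil}}\qquad\text{if }0<a<I^*,\tag{13}$$
$$\mathbb E\|\rho_t\|\ge e^{-a/\eta_t}\qquad\text{if }a>I^*.\tag{14}$$

### E.1 Controlled Paths

Let $\Lambda(\theta)=\log\int e^{\langle\theta,\omega\rangle}d\mu$. For compactly supported $\mu$,
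$$\ell(y)=\sup_\theta\{\langle\theta,y\rangle-\Lambda(\theta)\},$$
and the infimum defining $\ell(y)$ is attained when it is finite. This standard identity follows from the theorems of Cramér and Sanov and the contraction principle (Dembo and Zeitouni, 1998, Theorems 2.2.30, 6.2.10 and 4.2.1).

Restrict the supremum to increasing finite sets that contain $0$ and have dense union. Monotone convergence then gives
$$J(y)=\sup_\theta J_\theta(y),\qquad J_\theta(y)=\int_0^L\big(\langle\theta(u),y(u)\rangle-\Lambda(\theta(u))\big)du,\tag{15}$$
where $\theta$ ranges over bounded measurable functions.

Give the set $\mathcal U_L$ of controls on $[0,L]$ the weak topology of $L^2$. It is compact and metrizable, and $J$ is lower semicontinuous by (15).

Let $\mathcal O=\{x:\rho(x)\ne0\}$, an open set. If $\mathcal O$ is empty, then $I^*=\infty$ and (13) is trivial, so assume it is not. Let $\mathcal B$ be the closed ball about $0$ of radius $\max\{\|\Delta_0\|,\lambda^{-1}\max_{\mathcal K}\|F(\cdot,0)\|\}$. By (1), all iterates $\Delta_t$ lie in $\mathcal B$. We need four facts.

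**(a) Contraction.** Variation of constants and Gronwall's inequality give
$$\|X_L(x,y)-X_L(x',y)\|\le e^{-\lambda L}\|x-x'\|,\qquad\|X_L(0,y)\|\le\int_0^Le^{-\lambda(L-u)}\|F(y(u),0)\|\,du.$$
Since $F(\mathbb E\omega_1,0)=0$, Pinsker's inequality gives $\|F(y,0)\|\le C\sqrt{\ell(y)}$. By Cauchy–Schwarz,
$$\|X_L(x,y)\|\le e^{-\lambda L}\|x\|+C\sqrt{J(y)},\tag{16}$$
with $C$ independent of $L$. Points of $\mathcal O$ have norm greater than $g/2$, so $I^*>0$.

**(b) Continuity.** The map $(x,y)\mapsto X_L(x,y)$ is continuous on $\mathcal B\times\mathcal U_L$. Indeed, the paths are uniformly bounded and uniformly Lipschitz. Since $F$ is affine in $y$, any uniform limit point of the paths solves the limiting integral equation, whose solution is unique.

For fixed $y$, the equation can also be solved backward. Hence $x\mapsto X_L(x,y)$ is a homeomorphism of $\mathbb R^D$.

**(c) Local controllability.** Every small $z$ can be reached from $0$ in unit time at cost $O(\|z\|^2)$. To see this, let $\bar F(x)$ and $\Xi(x)$ be the mean and covariance of $F(\omega_1,x)$. Since $\Xi(0)=\operatorname{Var}(Z)\succ0$, the inverse of $\Xi$ is bounded near $0$.

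For $x=uz$ with $u\in[0,1]$, consider the function
$$1+\big\langle\Xi(x)^{-1}(z-\bar F(x)),\,F(\omega,x)-\bar F(x)\big\rangle=1+O(\|z\|).$$
It is a probability density with respect to $\mu$. The mean $y(u)$ of the resulting law satisfies $F(y(u),uz)=z$. Bounding relative entropy by the $\chi^2$ divergence gives $\ell(y(u))=O(\|z\|^2)$.

**(d) The empirical control.** Fix $L$. For large $t$, define $y^t\in\mathcal U_L$ by $y^t(u)=\omega_j$ on
$$I_j=\{u\in(0,L]:\ \tau_t-L+u\in(\tau_{j-1},\tau_j]\}.$$
Let $j_0$ be the first index with $I_j\neq\emptyset$. Then $(t-j_0)\eta_t<L$, so $j_0\ge t/2$ for large $t$.

An iteration is an Euler step with error $O(\eta_j^2)$. The first interval may be incomplete, which contributes $O(\eta_{j_0})$. By (a), these errors are not amplified, so
$$\|\Delta_t-X_L(\Delta_{j_0-1},y^t)\|\le C(1+L)\eta_{j_0}.\tag{17}$$

### E.2 The Upper Bound

Fix $0<a<I^*$. We first find $L$ such that
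$$X_L(x,y)\notin\overline{\mathcal O}\qquad\text{whenever }x\in\mathcal B\text{ and }J(y)\le a.\tag{18}$$
By (c), there is $\varepsilon>0$ such that every $z$ with $\|z\|<\varepsilon$ can be reached from $0$ at cost less than $I^*-a$. Take $L=n^2$ and divide $[0,L]$ into $n$ intervals of length $n$. If $J(y)\le a$, one of them has cost at most $a/n$. Paths starting in $\mathcal B$ stay there, so for large $n$, (16) gives $\|X_{u_0}(x,y)\|<\varepsilon$ at the right endpoint $u_0$ of that interval.

By (b), the flow from time $u_0$ to time $L$ maps $\{\|z\|<\varepsilon\}$ onto an open neighborhood of $X_L(x,y)$. If (18) failed, this neighborhood would meet $\mathcal O$. We could then steer from $0$ to a suitable $z$ and follow $y$ from time $u_0$. This would reach $\mathcal O$ at cost less than $I^*$, which is impossible. So (18) holds.

By compactness, the endpoints in (18) lie at distance greater than some $\delta>0$ from $\mathcal O$. Thus $J>a$ on the compact set
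$$\mathcal C=\{y\in\mathcal U_L:\ \operatorname{dist}(X_L(x,y),\mathcal O)\le\delta\text{ for some }x\in\mathcal B\}.$$
By (15), finitely many open sets $\{J_\theta>a\}$ cover $\mathcal C$. By (17), for large $t$ the event $\rho_t\ne0$ implies $y^t\in\mathcal C$.

Put $\bar\eta=\eta_{j_0}$, so that $|I_j|\le\bar\eta$. Jensen's inequality gives
$$\mathbb E\exp\Big(\frac1{\bar\eta}\int_{I_j}\big(\langle\theta,\omega_j\rangle-\Lambda(\theta)\big)du\Big)\le\frac1{\bar\eta}\int_{I_j}\mathbb Ee^{\langle\theta,\omega_j\rangle-\Lambda(\theta)}du+1-\frac{|I_j|}{\bar\eta}=1.$$
By independence and Markov's inequality, $\mathbb P(J_\theta(y^t)>a)\le e^{-a/\bar\eta}$. Since $\rho$ is bounded on $\mathcal B$, a union bound proves (13).

### E.3 The Lower Bound

Fix $a>I^*$ and a control $y$ with $J(y)<a$ and $X_L(0,y)\in\mathcal O$. We modify it twice.

First, replace $y$ by its averages over a fine partition. The cost does not increase, because $\ell$ is convex. The endpoint stays in $\mathcal O$ by (b).

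Second, prepend a long interval on which the control equals $\mathbb E\omega_1$. This costs nothing and keeps $0$ fixed. By (a), it brings all of $\mathcal B$ close to $0$.

We obtain a piecewise constant control, again called $y\in\mathcal U_L$, with $J(y)<a$ and $\min_{x\in\mathcal B}\|\rho(X_L(x,y))\|>0$. By (b) and (17), there are a neighborhood $\mathcal V$ of $y$ and a constant $c>0$ such that, for large $t$, the event $E_t=\{y^t\in\mathcal V\}$ implies $\|\rho_t\|\ge c$.

Define a product law $\mathbb Q_t$ for $(\omega_1,\dots,\omega_t)$ as follows. Suppose $j>j_0$ and $I_j$ lies within one piece of $y$, with value $y_j$. Then $\omega_j$ has the law attaining $\ell(y_j)$. All other samples keep the law $\mu$. Since $|I_j|=\eta_j\ge\eta_t$ for $j>j_0$,
$$\mathrm{KL}(\mathbb Q_t\|\mathbb P)=\sum_j\ell(y_j)\le J(y)/\eta_t.$$
Only a bounded number of the intervals $I_j$ keep the law $\mu$. So, under $\mathbb Q_t$, the integral of $y^t-y$ over any fixed interval has mean and variance $O(\eta_{j_0})$. Such integrals determine the weak topology on $\mathcal U_L$, and hence $\mathbb Q_t(E_t)\to1$.

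The data-processing inequality for the event $E_t$ gives
$$\log\mathbb P(E_t)\ge-\frac{\mathrm{KL}(\mathbb Q_t\|\mathbb P)+\log2}{\mathbb Q_t(E_t)}\ge-\frac{J(y)+o(1)}{\eta_t}.$$
This proves (14).

### E.4 Putting the Pieces Together

If $\kappa<2I^*$, choose $\kappa'>\kappa$ and $a<I^*$ with $a/\kappa'>1/2$. By (13), $\mathbb E\|\rho_t\|=O(t^{-a/\kappa'})$, so (4) holds.

If $\kappa>2I^*$, choose $0<\kappa'<\kappa$ and $a>I^*$ with $a/\kappa'<1/2$. Infinitely many $T$ satisfy $\eta_T\log T\ge\kappa'$. For these $T$, (14) and the monotonicity of $\eta_t$ give
$$\sum_{t\le T}\mathbb E\|\rho_t\|\ge(T-C)\,T^{-a/\kappa'}.$$
So (4) fails, and (i) follows from Theorem 3.1.

In case (ii), the two bounds give $\mathbb E\|\rho_t\|=t^{-I^*/\kappa+o(1)}$. By (12), $\|b_T(1)\|=T^{1/2-I^*/\kappa+o(1)}\to\infty$. The claim follows because $\sqrt T(\bar Q_T-Q^*)=b_T(1)+O_{\mathbb P}(1)$. ∎

## F PROOF OF THEOREM 4.2

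Since $\|\varphi_u(x)\|\le e^{-\lambda u}\|x\|$, (3) gives
$$\|\rho(\varphi_u(x))\|\le2(e^{-\lambda u}\|x\|-g/2)_+.\tag{19}$$
The $\nu$-integral of the right side is $O(e^{-p\lambda u})$, so $\zeta$ is finite. The three limit statements follow by inserting (7) into Theorem 3.1(i). It remains to prove (7).

Write $\eta=\eta_t$, $n=\lceil\eta^{-1}\log^2t\rceil$ and $m=t-n$. Since $n=o(t)$, we have $\eta_j/\eta\to1$ uniformly over $m\le j\le t$. We take $t$ large enough that these ratios are at most 2.

For a fixed $\varepsilon\le g/4$, chosen below, let
$$A_j=\{\eta\|Z_j\|>\varepsilon\},\qquad\chi=\sum_{j=m+1}^t\mathbf 1_{A_j}.$$
Thus $\chi$ counts the large jumps in the window $(m,t]$. By (6), $\mathbb P(\|Z\|>z)\le Cz^{-p}$, and so
$$\mathbb E\big[(1+\eta\|Z_j\|)\mathbf 1_{A_j}\big]=O(\eta^p).\tag{20}$$
We use the inequality $|1-\chi|\le\mathbf 1_{\{\chi=0\}}+\chi(\chi-1)$ to replace $\mathbb E\rho_t$ by $\mathbb E[\chi\rho_t]$.

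**Step 1: No large jump.** Apply (10) from time $m$. Its first term is negligible because $\Gamma_{m,t}\le e^{-\lambda\log^2t}$. On $\{\chi=0\}$, every coordinate of every $Z_j$ in the window has absolute value at most $U=\varepsilon/\eta$.

Apply Lemma D.1 to each coordinate, with $h(u)=\log(1+u)$, $w=2\eta$ and $x=\lambda g/2$. It gives $\Theta=\frac c{2\varepsilon}\log(1+\varepsilon/\eta)$, where $c$ does not depend on $\varepsilon$. Fix $\varepsilon$ so small that $c/(2\varepsilon)\ge p$ for every coordinate. Then
$$\mathbb E\big[\|\rho_t\|\mathbf 1_{\{\chi=0\}}\big]=O(\eta^p).$$

**Step 2: Two large jumps.** By (1),
$$\|\Delta_t\|\le\|\Delta_0\|+\sum_{i=1}^t\eta_i\Gamma_{i,t}\|Z_i\|.$$
For distinct $j,k$ in the window, it follows that
$$\mathbb E\big[\|\rho_t\|\,\big|\,\omega_j,\omega_k\big]\le C(1+\eta\|Z_j\|+\eta\|Z_k\|).$$
By (20) and independence,
$$\mathbb E\big[\chi(\chi-1)\|\rho_t\|\big]=O(n^2\eta^{2p})=o(\eta^{p-1}).$$

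**Step 3: One large jump.** Fix $j$ in the window and condition on $\omega_j$. For $k\ge j$, put
$$x_k=\varphi_{\tau_k-\tau_j}(\eta_jZ_j),\qquad e_k=\Delta_k-x_k.$$
The mean drift is Lipschitz and vanishes at $0$. So, for $k>j$,
$$x_k=x_{k-1}+\eta_k\big(\gamma Pv(x_{k-1})-x_{k-1}+s_k\big),\qquad\|s_k\|\le C\eta\|x_j\|.$$
Lemma B.2 applies to $e_k$ from time $j$, with
$$z_k=Z_k+\gamma(P_k-P)v(x_{k-1})-s_k,\qquad f_k=\gamma P_k\big(v(\Delta_{k-1})-v(x_{k-1})\big).$$
Given $\omega_j$, the $z_k$ are independent. Their means are $O(\eta\|x_j\|)$ and their variances are $O(1+\|x_j\|^2)$. Also $\|e_j\|\le\|\Delta_{j-1}\|$, and $\Delta_{j-1}$ is independent of $\omega_j$. By (8), (9) and Lemma B.3,
$$\mathbb E\big[\|e_t\|\,\big|\,\omega_j\big]\le C\sqrt\eta\,(1+\|x_j\|).$$
Outside $A_j$, we have $\|x_j\|\le2\varepsilon\le g/2$, so $\rho(x_t)=0$. Using (3) and (20), and summing over $j$, we get
$$\mathbb E[\chi\rho_t]=\sum_{j=m+1}^t\mathbb E\rho\big(\varphi_{\tau_t-\tau_j}(\eta_jZ)\big)+O(n\eta^{p+1/2}).\tag{21}$$
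The error term is $o(\eta^{p-1})$.

**Step 4: Passing to the limit.** Define
$$\psi_\delta(u)=\delta^{-p}\,\mathbb E\rho(\varphi_u(\delta Z)),\qquad\psi(u)=\int\rho(\varphi_u(x))\,\nu(dx).$$
The coordinates of $Z$ are independent and differ from the rewards by bounded amounts. Two of them exceed $z$ in absolute value together with probability $O(z^{-2p})$. Hence (6) implies that $\delta^{-p}\mathbb P(\delta Z\in\cdot)$ converges weakly to $\nu$ outside every ball about $0$, as $\delta\to0$.

The integrand is jointly continuous in $(u,x)$, vanishes for $\|x\|\le g/2$, and grows at most linearly. Moreover,
$$\delta^{-p}\,\mathbb E\big[\|\delta Z\|\mathbf 1_{\{\|\delta Z\|>M\}}\big]\le CM^{1-p}.$$
Therefore $\psi_\delta(u')\to\psi(u)$ as $\delta\to0$ and $u'\to u$. By (19), $\|\psi_\delta(u)\|\le Ce^{-p\lambda u}$.

The sum in (21), divided by $\eta^{p-1}$, equals
$$\sum_{j=m+1}^t(\eta_j/\eta)^{p-1}\,\eta_j\,\psi_{\eta_j}(\tau_t-\tau_j).$$
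This is a Riemann sum with mesh at most $2\eta$, over an interval containing $[0,\log^2t]$. By dominated convergence, it tends to $\int_0^\infty\psi(u)\,du=\zeta$. Together with Steps 1–3, this proves (7). ∎
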